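\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\medskip\noindent{\em Proof of #1.}\ }{\hfill$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{\LARGE \bf Degree bounds for the cone fields of differentially positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converse results for differential positivity provide contracting cone fields in the basins of fixed points and limit cycles. We ask what degree such a cone field must have when it is described by polynomial inequalities. We give a quadratic system on $\R^8$, with Lyapunov function $|x|^2$, for which the least degree on the ball of radius $R$ is $e^{\Theta(R)}$. For a class of quintic systems with bounded integer coefficients and the same Lyapunov function, the worst-case degree on the unit ball is triply exponential in the dimension. The upper bounds approximate the dominant Koopman eigenfunction, and the lower bounds count the turns of its differential. Stable hyperbolic limit cycles are cheaper. For a quadratic system with a polynomial Lyapunov function that decays exponentially away from the cycle, degree $O(R)$ suffices, and one example requires a power of $R$.
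\end{abstract}

\section{Introduction}

A system is differentially positive if its linearized flow maps a field of cones into itself \cite{FS}. The property extends monotonicity, and its strict form constrains the limit sets through a differential Perron-Frobenius theory \cite{FS,Forni}. To use it, one has to write down a cone field.

Mauroy, Forni, and Sepulchre \cite{MFS} asked how demanding this requirement is, and they answered with converse results. For diagonalizable linearizations, they used Koopman eigenfunctions to build a contracting cone field in the whole basin of a stable hyperbolic limit cycle, or of a stable hyperbolic fixed point with a simple real dominant eigenvalue. They also proposed to obtain cone fields from polynomial approximations of the eigenfunctions. Existence was later extended to one-dimensional normally hyperbolic attractors \cite{FMS}, and algorithms were developed for constant cones \cite{KF1,KF2}. To our knowledge, no bound is known on the degree that a state-dependent cone field requires.

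This paper measures how far the converse results can be made algebraic. We give an explicit quadratic system on $\R^8$ to which \cite{MFS} applies and whose global stability is certified by $|x|^2$. Every invariant polynomial cone field on the ball of radius $R$ has degree exponential in $R$, and there is none on the whole basin. A quintic variant requires a degree triply exponential in the dimension on the unit ball. The lower bounds hold however the cone field is found. Approximating the dominant Koopman eigenfunction matches both, up to the constant in the top exponent. For limit cycles the vector field itself can serve as the axis of the cones. Given a suitable polynomial Lyapunov function, the degree then grows only polynomially in $R$, even when the eigenfunctions need exponential degree.

The closest earlier results concern Lyapunov functions. Polynomial ones may fail to exist globally \cite{AKP}, and on balls they obey an exponential degree bound \cite{PP}. Zhao, Zhao, and Gan \cite{ZZG} recently proved a matching lower bound, with vector fields of degree $103$ in dimension $8$ and of degree $9$ in dimension $102$. Their obstruction requires overshoot, so it is absent when $|x|^2$ is a Lyapunov function. Our proofs for fixed points share their general scheme: a clock drives a twist and a quarter turn of a sphere, exponentially many itineraries force sign changes, and Bernstein approximation gives the upper bound. The sphere map is the classical kicked top \cite{HKS}, and we analyze it by stretching along paths \cite{PZ}. The new elements are the obstruction itself, which is the winding of a Koopman eigenfunction, its quadratic realization, the growth with the dimension, and the contrast with limit cycles.

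Section \ref{sec:prelim} defines the degree and relates every invariant cone field to the dominant eigenfunction. Section \ref{sec:upper} gives the upper bound for fixed points and Section \ref{sec:lower} the lower bounds. Section \ref{sec:cycles} treats limit cycles. The longer proofs are collected in the appendix.

\section{Cone fields and the dominant Koopman eigenfunction}
\label{sec:prelim}

\subsection{Differential positivity}

Let $\Sigma$ be a smooth system $\dot x=f(x)$ on $\R^n$ with flow $\psi^t$. Its prolonged system $\delta\Sigma$ adds the equation $\dot{\delta x}=\partial f(x)\delta x$. We write $Lg=\partial g\,f$ for the derivative of an observable $g$ along $\Sigma$. Norms are Euclidean or induced operator norms, and $B_R=\{|x|\le R\}$.

A \emph{cone field} on a closed forward invariant set $\calX$ assigns to each $x\in\calX$ a solid, convex, pointed cone $\calK(x)$, in such a way that $\{(x,\delta x):x\in\calX,\ \delta x\in\calK(x)\}$ is closed.

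\begin{definition}[Invariant and contracting cone fields]
The cone field $\calK$ is \emph{invariant} if
\[
\partial\psi^t(x)\calK(x)\subseteq\calK(\psi^t(x))\qquad\forall x\in\calX,\ t\ge0 .
\]
It is \emph{contracting} if, in addition, there is $T>0$ such that $\partial\psi^t(x)$ maps $\calK(x)\setminus\{0\}$ into $\operatorname{int}\calK(\psi^t(x))$ for all $x\in\calX$ and $t\ge T$. \hfill$\diamond$
\end{definition}

These properties correspond to differential positivity and strict differential positivity. The definition in \cite{MFS} also asks for a uniform margin. The cone fields constructed below are continuous fields of elliptic cones on compact sets, so they have this margin: for $t\ge T$ the images lie in the cones narrowed by a constant factor.

\subsection{Degree}

We use the representation of \cite{FS,MFS} with polynomial constraints.

\begin{definition}[Degree]
A cone field is \emph{polynomial} if
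\[
\calK(x)=\{\delta x: k_i(x,\delta x)\ge0,\ i=1,\dots,m\}\qquad\forall x\in\calX
\]
for real polynomials $k_i$. The degree of this description is $\sum_i\deg k_i$. We denote by $d(\calX)$ the least degree of an invariant polynomial cone field on $\calX$, and by $d^+(\calX)$ the least degree of a contracting one. \hfill$\diamond$
\end{definition}

Clearly $d\le d^+$. There is no restriction on the coefficients or on the aperture of the cones.

\subsection{The dominant eigenfunction}

We call the origin a \emph{normalized node} if $f(0)=0$ and $J=\partial f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1=-1>\lambda_j$ for all $j\ge2$. Let $\phi_t=e^t e_1^{\top}\psi^t$. The limit of $\phi_t$ is the Koopman eigenfunction whose level sets are the isostables \cite{MMM,KR}. It constrains every invariant cone field.

\begin{lemma}
\label{lem:half}
In the basin of a normalized node, $\phi_t$ converges locally in $C^1$ to a function $\phi$ with $\phi\circ\psi^t=e^{-t}\phi$ and $\partial\phi(0)=e_1^{\top}$. Let $\calK$ be an invariant cone field on a closed forward invariant subset $\calX$ of the basin. Then, after replacing $\calK$ by $-\calK$ if necessary,
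\begin{equation}
\label{eq:half}
\partial\phi(x)\delta x\ge0\qquad\forall x\in\calX,\ \delta x\in\calK(x).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $M(t)=e^t\partial\psi^t(x)$ satisfies
\begin{equation}
\label{eq:M}
\dot M=(J+I+A(t))M,\quad A(t)=\partial f(\psi^t(x))-J .
\end{equation}
Here $A(t)$ decays exponentially, locally uniformly in $x$. Since $J+I\preceq0$, we have $\|M(t)\|\le\exp\int_0^\infty\|A\|$. The first row of $M$ is $\partial\phi_t(x)$. Its derivative $e_1^{\top}AM$ is integrable, so it converges locally uniformly. Since $\phi_t(0)=0$ and the basin is connected, the first claim follows.

The other rows solve stable equations with vanishing forcing, so they tend to zero. Thus $M(t)\delta x\to(\partial\phi(x)\delta x)\,e_1$. If $\partial\phi(x)\delta x$ took both signs on the cone field, invariance and closedness would give $\pm e_1\in\calK(0)$. This is impossible because $\calK(0)$ is pointed.
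\end{proof}

\section{From the dominant eigenfunction to polynomial cone fields}
\label{sec:upper}

One approximate eigenfunction and one scalar weight are enough to define a contracting cone field.

\begin{proposition}[Upper bound for fixed points]
\label{prop:upper}
Suppose that the origin is a normalized node. Let $R\ge1$ and $\kappa\ge n\ge2$ be such that $-\kappa\le\lambda_j\le-1-1/\kappa$ for $j\ge2$ and, on $B_R$,
\[
x^{\top}f(x)\le-|x|^2/\kappa,\qquad\|\partial^2f\|\le\kappa,\qquad\|\partial^3f\|\le\kappa .
\]
Then there are polynomials $P$ and $\rho>0$ such that
\begin{equation}
\label{eq:cone}
\calK(x)=\{\delta x:\partial P(x)\delta x\ge\rho(x)|\delta x|\}
\end{equation}
is a contracting polynomial cone field on $B_R$ of degree at most $\exp(\kappa^{C}R)$, where $C$ is an absolute constant. \hfill$\diamond$
\end{proposition}

For a quadratic system $\dot x=Jx+Q(x)$ with $x^{\top}Q(x)=0$ and a normalized node, one value of $\kappa$ serves for all $R$. Hence $d^+(B_R)\le e^{O(R)}$.

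\section{Lower bounds for fixed points}
\label{sec:lower}

\subsection{The systems}

Let $\Omega$ be the rotation of $\R^2$ by $\pi/2$. For $z=(a,b,u)\in\R\times\R^2\times\R^3$, put $\omega=a+b_1$ and
\[
g(z)=\big(0,\ 4\omega\,\Omega b,\ (u_3e_3+\omega e_1)\times u\big).
\]
This vector field is homogeneous quadratic and conserves $a$, $|b|$, and $|u|$. When $a$ is slightly larger than $|b|$, the signal $\omega$ is a train of pulses and $u$ moves as a kicked top.

For $k=0$ and for $k\ge2$, we define the system $\Sigma_k$ with state $x=(y,z,\xi)\in\R^2\times\R^6\times\R^k$ by
\begin{equation}
\label{eq:sys}
\begin{array}{rcl}
\dot y&=&-\sigma(\xi)\operatorname{diag}(1,2)\,y+u_3\,\Omega y\\
\dot z&=&-3\sigma(\xi)\,z+g(z)\\
\dot\xi&=&-3\sigma(\xi)\,\xi .
\end{array}
\end{equation}
For $k=0$ there is no variable $\xi$ and $\sigma=1$. For $k\ge2$,
\[
\sigma(\xi)=(2\xi_1-1)^2+\sum_{i=1}^{k-1}(\xi_{i+1}-\xi_i^2)^2+\xi_k^2 .
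\]
This is the standard repeated squaring example of a positive polynomial with a doubly exponentially small minimum.

In all cases the origin is a normalized node with $J=\operatorname{diag}(-1,-2,-3,\dots,-3)$. It is globally asymptotically stable, since $x^{\top}f(x)=\sigma\,x^{\top}Jx<0$ for $x\ne0$.

On the subspace $y=0$, the angle of the covector $\partial\phi$ is essentially minus the integral of $u_3$ along the future trajectory. The next lemma makes this integral oscillate exponentially often along an arc of a circle. By \eqref{eq:half}, the cones must follow each oscillation.

\begin{lemma}
\label{lem:top}
Let $K=48\pi$. There are $a_0\in\R$, $b_0\in\R^2$, and $T_0>0$ with the following property. For $|w|\le1$, let $Z_w(s)$ solve $dz/ds=g(z)$ from
\[
\zeta(w)=\Big(a_0,\ b_0,\ \tfrac{K}{T_0}\big(\sqrt{1-w^2},0,w\big)\Big),
\]
and let $H_S(w)$ be the integral of $u_3$ along $Z_w$ over $[0,S]$. If $N=\lfloor S/(2T_0)\rfloor\ge1$, then $[-1,1]$ contains $2^N$ disjoint closed intervals, each with two points $w^\pm$ such that
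\[
H_S(w^+)-H_S(w^-)\ge50N-4K .
\]
\end{lemma}

\subsection{Growth with the radius}

The quadratic system $\Sigma_0$ is complete, and it is strictly differentially positive on all of $\R^8$ by \cite[Proposition 3]{MFS}.

\begin{proposition}[Exponential degree]
\label{prop:radius}
For $\Sigma_0$ there are $c,C>0$ such that, for all large $R$,
\[
e^{cR}\le d(B_R)\le d^+(B_R)\le e^{CR}.
\]
Moreover, no invariant cone field on $\R^8$ is definable in an o-minimal expansion of the real field. \hfill$\diamond$
\end{proposition}

The last statement excludes semialgebraic cone fields. By Wilkie's theorem \cite{Wilkie}, it also excludes those given by finite formulas in polynomials, real exponentials, and logarithms.

\begin{remark}
The usual stability certificates of $\Sigma_0$ are small. The function $|x|^2$ is a global Lyapunov function. On $B_R$, the form $W(x)^2|\delta x|^2$, with $W$ as in \eqref{eq:W}, is a contraction metric of degree $O(R)$. Indeed, \eqref{eq:LW} gives $\frac{d}{dt}\log(W|\delta x|)\le-1+\kappa|x|+LW/W\le-\frac12$. \hfill$\diamond$
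\end{remark}

\subsection{Growth with the dimension}

Let $\mathcal F_n$ be the set of polynomial vector fields on $\R^n$ of degree at most five, with integer coefficients in $[-12,12]$, that have a normalized node at the origin and satisfy $x^{\top}f(x)<0$ on $B_1\setminus\{0\}$. The system $\Sigma_k$ belongs to $\mathcal F_{k+8}$.

\begin{proposition}[Triply exponential degree]
\label{prop:dim}
There is $C>0$ such that, for all large $n$,
\[
2^{2^{2^{n-10}}}\le\max_{f\in\mathcal F_n}d(B_1)\le\max_{f\in\mathcal F_n}d^+(B_1)\le2^{2^{2^{Cn}}} .
\]
The lower bound holds for $\Sigma_{n-8}$. \hfill$\diamond$
\end{proposition}

\section{Limit cycles}
\label{sec:cycles}

In the basin of a limit cycle, $f$ never vanishes and $\delta x=f(x)$ solves the prolonged dynamics. Thin cones around $f$ are therefore natural candidates, as in \cite[Corollary 2]{FS}, and their axis requires no eigenfunction. This option is closed at a node, where $\partial\phi\,f=-\phi$ changes sign.

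\begin{proposition}[Upper bound for limit cycles]
\label{prop:cycle}
Let $f$ be polynomial of degree $\nu$, and let $\calX$ be a closed forward invariant subset of the basin of a stable hyperbolic limit cycle $\Gamma$. Suppose that there are a polynomial $V\ge0$ and $\gamma>0$ such that $\calX\cap\{V\le1\}$ is compact and $LV\le-\gamma V$ on $\calX\cap\{V\ge\frac12\}$. Then there is $C>0$ such that
\[
d^+(\calY)\le CR^{\nu-1}
\]
for all $R\ge1$ and all compact forward invariant sets $\calY\subseteq\calX\cap B_R$. \hfill$\diamond$
\end{proposition}

To compare the two cases, we run $\Sigma_0$ next to the independent oscillator
\begin{equation}
\label{eq:osc}
\begin{array}{rcl}
\dot q_1&=&(1-q_3)q_1-q_2\\
\dot q_2&=&(1-q_3)q_2+q_1\\
\dot q_3&=&-q_3+q_1^2+q_2^2 .
\end{array}
\end{equation}
The polar angle of $(q_1,q_2)$ satisfies $\dot\theta=1$. The circle $\Gamma_0=\{q_1^2+q_2^2=q_3=1\}$ is a limit cycle with nonzero Floquet exponents $(-1\pm i\sqrt7)/2$. Fix a compact forward invariant neighborhood $U$ of $\Gamma_0$ in its basin.

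\begin{proposition}[Polynomial degree]
\label{prop:product}
For the quadratic system on $\R^{11}$ formed by $\Sigma_0$ and \eqref{eq:osc}, there are $c,C>0$ such that, for all large $R$,
\[
R^{c}\le d^+(B_R\times U)\le CR .
\]
In particular, no polynomial cone field is contracting on the whole basin of the limit cycle $\{0\}\times\Gamma_0$. \hfill$\diamond$
\end{proposition}

\begin{remark}
Adding an uncoupled oscillator thus lowers the degree from exponential to polynomial. Approximating the eigenfunctions misses this gain. The function $\phi$ of $\Sigma_0$ remains an eigenfunction of the product, for the Floquet exponent $-1$, of the kind used in \cite[Proposition 4]{MFS}. Suppose that a polynomial $P$ satisfies $|\partial P-\partial\phi|<|\partial\phi|$ on $B_R\times U$. The proof of Proposition \ref{prop:radius} shows that $\partial P/\partial y_1$ changes sign exponentially often along a circle, so $\deg P$ is exponential in $R$. \hfill$\diamond$
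\end{remark}

\section{Conclusion}

Neither converse result of \cite{MFS} has a polynomial version on the whole basin, even for quadratic systems. For the fixed points considered here, approximating the dominant Koopman eigenfunction gives the worst-case order of the degree on balls. For limit cycles, approximating the eigenfunctions can be exponentially wasteful.

Our bounds concern the degree. They do not limit descriptions with auxiliary variables, or the pointwise evaluation of a cone field by Laplace averages as in \cite{MFS}. We have not determined the exponent in Proposition \ref{prop:product}, nor the least dimension in which exponential growth occurs.

\appendix

\begin{proofof}{Proposition \ref{prop:upper}}
Call a quantity \emph{moderate} if it is at most $\exp(\kappa^CR)$ for an absolute constant $C$.

\emph{The eigenfunction.} On $B_R$ we have $|\psi^t(x)|\le|x|e^{-t/\kappa}$. Thus in \eqref{eq:M}, $\|A(t)\|\le\kappa|x|e^{-t/\kappa}$ and $\|M(t)\|\le e^{\kappa^2|x|}$. The function $L\phi_T+\phi_T=\frac{d}{dT}\phi_T$ has differential $e_1^{\top}A(T)M(T)$. Hence
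\begin{equation}
\label{eq:tail}
|\partial\phi_T-\partial\phi|,\ |\partial(L\phi_T+\phi_T)|\le\kappa^2|x|\,e^{\kappa^2|x|-T/\kappa}.
\end{equation}
Let $r_0=1/(16\kappa^2)$. Taking $T=0$ gives $|\partial\phi-e_1^{\top}|\le\frac18$ on $B_{r_0}$. Every trajectory from $B_R$ is in $B_{r_0}$ at time $t_0=\kappa\log(R/r_0)$, and $\|\partial\psi^{t_0}(x)^{-1}\|\le e^{\kappa t_0+\kappa^2R}$. Differentiating $\phi=e^{t_0}\phi\circ\psi^{t_0}$, we obtain
\[
|\partial\phi|\ge\mu:=\tfrac12e^{-\kappa t_0-\kappa^2R}\quad\text{on }B_R,
\]
and $1/\mu$ is moderate.

\emph{The weight.} Let $\ell=\lceil80\kappa^4\rceil$ and
\begin{equation}
\label{eq:W}
W(x)=\prod_{j=1}^{\lceil R\rceil}\big(1+|x|^2/j^2\big)^{\ell}.
\end{equation}
Euler's product for $\sinh$ gives $1\le W\le e^{\pi\ell R}$ on $B_R$. Also
\[
-\frac{LW}{W}\ge\frac{2\ell}{\kappa}\sum_{j=1}^{\lceil R\rceil}\frac{|x|^2}{j^2+|x|^2}.
\]
The sum is at least $|x|^2/2$ for $|x|\le1$, and at least $\lfloor|x|\rfloor/2$ for $1\le|x|\le R$. So it is at least $r_0|x|/2$ for $|x|\ge r_0$. Therefore $LW\le0$ on $B_R$, and
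\begin{equation}
\label{eq:LW}
-LW/W\ge5\kappa|x|\ge\kappa|x|+\tfrac1{4\kappa}\quad\text{for }r_0\le|x|\le R .
\end{equation}
Put $\varepsilon=\frac{\mu}{4}e^{-\pi\ell R}$ and $\rho=\varepsilon W$. Then $1/\varepsilon$ is moderate, and $\varepsilon\le\rho\le\mu/4\le\frac18$ on $B_R$.

\emph{Approximation.} We find $P$ of moderate degree such that, on $B_R$,
\begin{equation}
\label{eq:P}
|\partial P-\partial\phi|\le\varepsilon,\qquad|\partial(LP+P)|\le\varepsilon/(8\kappa).
\end{equation}
Choose $T\le\kappa^CR$ so that the right side of \eqref{eq:tail} is at most $\varepsilon/(16\kappa)$. The forward transition matrices of the variational equation have norm at most $e^{\kappa^2R}$. Variation of constants in the second and third variational equations then shows that $\|\phi_T\|_{C^3(B_R)}$ is moderate.

Extend $\phi_T$ from $B_R$ to $\R^n$ by a radial Hestenes reflection and a radial cutoff. This multiplies the $C^3$ norm by at most an absolute constant. Let $P$ be the tensor Bernstein polynomial of the extension on $[-R,R]^n$, of degree $j$ in each variable. A partial derivative of $P$ of order at most two at $x$ is, up to a possible factor $1-1/j$, an average of the same derivative of the extension at points whose mean distance to $x$ is $O(R\sqrt{n/j})$ (compare \cite[Section 4]{ZZG}). Hence
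\[
\|P-\phi_T\|_{C^2(B_R)}\le Cn^2R\,j^{-1/2}\|\phi_T\|_{C^3(B_R)} .
\]
Since $\|f\|_{C^1(B_R)}$ is moderate, a moderate $j$ gives \eqref{eq:P}.

\emph{Contraction.} We have $|\partial P|\ge\mu-\varepsilon>\rho>0$, so \eqref{eq:cone} is a solid pointed circular cone. It is described by $\partial P\delta x\ge0$ and $(\partial P\delta x)^2-\rho^2|\delta x|^2\ge0$, which have moderate degree. Let $\delta x$ be a unit vector on its boundary, so that $\partial P\delta x=\rho$. We have
\[
\delta x^{\top}\partial f(x)\delta x\le-1-(1-\delta x_1^2)/\kappa+\kappa|x| .
\]
With \eqref{eq:P}, the derivative of $\partial P\delta x-\rho|\delta x|$ along $\delta\Sigma$ is therefore at least
\[
\rho\left[\frac{1-\delta x_1^2}{\kappa}-\kappa|x|-\frac{LW}{W}\right]-\frac{\varepsilon}{8\kappa}.
\]
For $|x|\ge r_0$, the bracket is at least $1/(4\kappa)$ by \eqref{eq:LW}. For $|x|\le r_0$, we have $|\delta x_1|\le\rho+\varepsilon+\frac18\le\frac38$ and $\kappa|x|\le1/(16\kappa)$, so the same bound holds. The derivative is thus positive at every nonzero boundary vector. It follows that nonzero vectors of the cone are mapped into the interior for all $t>0$.
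\end{proofof}

\begin{proofof}{Lemma \ref{lem:top}}
\emph{The period map.} Take $a_0=1+\varepsilon$ and $b=(\cos\theta,\sin\theta)$ with $\theta(0)=\pi-\eta$, for small $\varepsilon,\eta>0$. Then $\theta'=4\omega=4(1+\varepsilon+\cos\theta)$. So $b$ is periodic, and its period $T_0$ tends to infinity as $\varepsilon\to0$. With $u=(K/T_0)v$ and $|v|=1$, we have
\[
v'=(K/T_0)\,v_3\,e_3\times v+\omega\,e_1\times v .
\]
Let $\Pi$ be the map $v(0)\mapsto v(T_0)$, and let $h(v(0))=\int_0^{T_0}u_3\,ds$. Let $s_1$ be the time at which $\theta=\pi+\eta$. Then
\[
\int_0^{s_1}\omega\,ds=\frac\eta2,\qquad\int_{s_1}^{T_0}\omega\,ds=\frac{\pi-\eta}{2},
\]
and $T_0-s_1\le\pi/(2-2\cos\eta)$.

The field $v_3\,e_3\times v$ is $2$-Lipschitz on the unit ball. By Gronwall's inequality, on $[0,s_1]$ the solution stays within $\frac\eta2e^{2K}$ of the solution without the term in $\omega$. On $[s_1,T_0]$ it stays within $K(T_0-s_1)/T_0$ of the pure rotation of $v(s_1)$ about $e_1$. Choosing first $\eta$ and then $\varepsilon$ small, we obtain
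\begin{equation}
\label{eq:close}
|\Pi(v)-\Pi_0(v)|<\tfrac16,\qquad|h(v)-Kv_3|\le1
\end{equation}
on the unit sphere. Here $\Pi_0$ is the rotation by $Kv_3$ about $e_3$ followed by the rotation by $\pi/2$ about $e_1$. Explicitly,
\[
\Pi_0(v)=(\varrho\cos\chi,\,-v_3,\,\varrho\sin\chi),
\]
with $\varrho=(1-v_3^2)^{1/2}$ and $\chi=\arg(v_1+iv_2)+Kv_3$.

\emph{Crossing paths.} Let $\mathcal Q$ be the part of the unit sphere where $v_1>0$ and $|v_2|,|v_3|\le\frac12$. A path \emph{crosses} $\mathcal Q$ if it lies in $\mathcal Q$ and joins the sides $v_3=-\frac12$ and $v_3=\frac12$. We claim that, for each sign, a crossing path has a subpath on which $\pm v_3\in[\frac14,\frac13]$ and whose image under $\Pi$ crosses $\mathcal Q$.

Take a subpath on which $\pm v_3$ stays in $[\frac14,\frac13]$ and joins the endpoints of this interval. Since $|\arg(v_1+iv_2)|<\pi/2$ on $\mathcal Q$, the angle $\chi$ changes along it by at least $K/12-\pi=3\pi$. On a further subpath, $\chi$ therefore stays in and traverses an interval $[-\frac\pi4,\frac\pi4]+2\pi j$. There $\varrho\ge2\sqrt2/3$. So the first coordinate of $\Pi_0(v)$ is at least $\frac23$, the second has modulus at most $\frac13$, and the third covers $[-\frac23,\frac23]$. By \eqref{eq:close}, one more restriction proves the claim.

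\emph{Itineraries.} The path $v(w)=(\sqrt{1-w^2},0,w)$, $|w|\le\frac12$, crosses $\mathcal Q$. By induction, each word $\alpha\in\{-1,1\}^j$ has a closed interval $I_\alpha$ on which $\Pi^j\circ v$ crosses $\mathcal Q$ and
\[
\alpha_i\,\big(\Pi^{i-1}(v(w))\big)_3\in[\tfrac14,\tfrac13],\qquad i=1,\dots,j .
\]
Extending a word gives a subinterval, and distinct words of the same length give disjoint intervals.

For $\alpha$ of length $N$, choose $w^\pm$ in the interval of the word $\alpha$ followed by $N$ symbols $\pm1$. By \eqref{eq:close}, each of the first $N$ periods contributes at least $-K/12-2$ to $H_S(w^+)-H_S(w^-)$. Each of the next $N$ periods contributes at least $K/2-2$. These add up to $(20\pi-4)N\ge50N$. The remaining time is less than $2T_0$ and $|u_3|\le K/T_0$, so it contributes at least $-4K$.
\end{proofof}

\begin{proofof}{Propositions \ref{prop:radius} and \ref{prop:dim}}
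The first three steps apply to every $\Sigma_k$, with $n=k+8$.

\emph{The angle of $\partial\phi$.} The subspace $\{y=0\}$ is invariant, so $\phi$ vanishes on it. There $\partial\phi\,\delta x=p^{\top}\delta y$ for a continuous function $p$ with values in $\R^2$ and $p(0)=e_1$. Along trajectories in this subspace,
\[
\dot{\delta y}=(-\sigma\operatorname{diag}(1,2)+u_3\Omega)\,\delta y,
\]
and $e^tp^{\top}\delta y$ is constant. Hence
\[
\dot p=-p+\sigma\operatorname{diag}(1,2)\,p+u_3\Omega p .
\]
This equation is linear and $p\to e_1$, so $p$ never vanishes. It thus has a continuous polar angle $\beta:\{y=0\}\to\R$ with $\beta(0)=0$. In the time $\tau=\int_0^t\sigma$,
\begin{equation}
\label{eq:beta}
d\beta/d\tau=\sin\beta\cos\beta+u_3/\sigma .
\end{equation}

\emph{Winding.} Fix $r>0$ and $\xi^*\in\R^k$, and let $x(w)=(0,r\zeta(w),\xi^*)$. The norm $\zeta_0=|\zeta(w)|$ does not depend on $w$. Since $g$ is homogeneous quadratic, the trajectory from $x(w)$ has $\xi=e^{-3\tau}\xi^*$ and
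\[
z=re^{-3\tau}Z_w(s(\tau)),\qquad s(\tau)=\int_0^\tau\frac{re^{-3\tau'}\,d\tau'}{\sigma(e^{-3\tau'}\xi^*)} .
\]
Suppose that $\tau_1\ge0$ satisfies
\begin{equation}
\label{eq:tau1}
r\zeta_0\le e^{3\tau_1}\sigma(e^{-3\tau}\xi^*)\qquad\forall\tau\ge\tau_1 .
\end{equation}
Then $|u_3|/\sigma\le e^{-3(\tau-\tau_1)}$ for $\tau\ge\tau_1$. This implies $|\beta|<1$ at time $\tau_1$. Otherwise, since $\beta\to0$, there would be a last time $\tau\ge\tau_1$ with $|\beta|=1$. After it, the first term of \eqref{eq:beta} cannot decrease $|\beta|$ and the second decreases it by at most $\frac13$, which contradicts $\beta\to0$.

Put $S=s(\tau_1)$ and $N=\lfloor S/(2T_0)\rfloor$. Integrating \eqref{eq:beta} over $[0,\tau_1]$ gives
\[
|\beta(x(w))+H_S(w)|\le1+\tau_1/2 .
\]
Suppose also that
\begin{equation}
\label{eq:N}
50N\ge4K+2+\tau_1+2\pi .
\end{equation}
Then $\beta(x(w))$ varies by at least $2\pi$ on each of the $2^N$ intervals of Lemma \ref{lem:top}. Each interval therefore contains a point where $p=|p|e_1$ and a point where $p=-|p|e_1$.

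\emph{Counting.} Let $\calK$ be an invariant cone field on a ball centered at the origin that contains the points $x(w)$. We may assume \eqref{eq:half}. Define
\[
E=\{w\in[-1,1]:\ \exists\,\delta x\in\calK(x(w)),\ \delta y_1\ge1\}.
\]
If $p=|p|e_1$, the solid cone $\calK(x(w))$ lies in $\{\delta y_1\ge0\}$, so $w\in E$. If $p=-|p|e_1$, it lies in $\{\delta y_1\le0\}$, so $w\notin E$. Taking a point of $E$ in every second interval shows that $E$ has at least $2^{N-1}$ connected components.

Now let $\calK$ be polynomial of degree $D$. The point $x(w)$ is affine in $(\bar w,w)$, where $\bar w=\sqrt{1-w^2}$. So $E$ is the projection of the set of $(\bar w,w,\delta x)\in\R^{n+2}$ given by $k_i\ge0$, $\pm(\bar w^2+w^2-1)\ge0$, $\bar w\ge0$, and $\delta y_1\ge1$. The degrees add up to at most $D+6$. By Milnor's bound \cite[Theorem 3]{Milnor}, a subset of $\R^j$ defined by non-strict polynomial inequalities whose degrees add up to $\Delta$ has at most $\frac12(2+\Delta)(1+\Delta)^{j-1}$ components. Projection does not increase their number. Thus
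\begin{equation}
\label{eq:count}
(D+8)^{n+2}\ge2^N .
\end{equation}

\emph{Proposition \ref{prop:radius}.} For $k=0$, take $r=R/\zeta_0$ and $\tau_1=\frac13\log R$. Then $x(w)\in B_R$, \eqref{eq:tau1} holds, and $S=(R-1)/(3\zeta_0)$. So $N$ grows linearly in $R$, \eqref{eq:N} holds for large $R$, and \eqref{eq:count} gives the lower bound. The upper bound is Proposition \ref{prop:upper}.

If an invariant cone field on $\R^8$ were definable, the sets $E$ would form a definable family with parameter $r$. In an o-minimal structure, the members of such a family have a bounded number of components \cite[Chapter 3]{vdD}. This contradicts $N\to\infty$.

\emph{Proposition \ref{prop:dim}, lower bound.} For $k\ge2$, take $r=1/(2\zeta_0)$, $\tau_1=1$, and $\xi_i^*=2^{-2^{i-1}}$. Then $|\xi^*|^2<\frac13$, so $x(w)\in B_1$. For $\tau\ge1$ the first term of $\sigma$ is at least $(1-e^{-3})^2>\frac12$, so \eqref{eq:tau1} holds.

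Let $\vartheta=\xi_k^*$, so that $\sqrt{\sigma(\xi^*)}=\vartheta$. The function $\sqrt\sigma$ is the norm of the map
\[
\xi\mapsto(2\xi_1-1,\ \xi_2-\xi_1^2,\ \dots,\ \xi_k-\xi_{k-1}^2,\ \xi_k),
\]
which is $4$-Lipschitz on the unit ball. For $0\le\tau\le\vartheta$ we have $|e^{-3\tau}\xi^*-\xi^*|\le2\vartheta$, and hence $\sigma\le81\vartheta^2$. Therefore
\[
S\ge s(\vartheta)\ge\frac{re^{-3}}{81\,\vartheta}=\frac{re^{-3}}{81}\,2^{2^{k-1}} .
\]
The constants $r$ and $T_0$ do not depend on $k$. For large $k$, \eqref{eq:N} holds and $N/(n+2)\ge2^{2^{k-2}}+1$. Since $k-2=n-10$, \eqref{eq:count} gives the claim.

\emph{Proposition \ref{prop:dim}, upper bound.} For $f\in\mathcal F_n$ we have $-12\le\lambda_j\le-2$ for $j\ge2$, and the derivatives of $f$ on $B_1$ are bounded by a polynomial in $n$. The function $-v^{\top}f(rv)/r$ is a polynomial in $(r,v)$ of degree at most $10$, with integer coefficients of modulus at most $12n$. It is positive on the compact connected set $\{0\le r\le1,\ |v|^2=1\}$.

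We use the following consequence of the main theorem of \cite{JPT}. Consider an integer polynomial on a compact connected subset of $\R^j$ defined by a bounded number of integer polynomial equations and non-strict inequalities. If all degrees are bounded and all coefficients are $O(j)$, then a nonzero minimum has modulus at least $2^{-2^{O(j)}}$. Hence Proposition \ref{prop:upper} applies with $R=1$ and $\kappa=2^{2^{O(n)}}$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:cycle}}
\emph{A metric on bivectors.} Along $\delta\Sigma$, the bivector $f\wedge\delta x$ is transported by the second compound $\Psi^t(x)=\bigwedge^2\partial\psi^t(x)$, as in Muldowney's criterion for orbital stability \cite{Muldowney}. On $\Gamma$, the multipliers of $\Psi^t$ are the products of two Floquet multipliers with distinct indices, so they have modulus less than one. Hence $\|\Psi^{t_1}\|\le\frac12$ near $\Gamma$ for some $t_1>0$. Trajectories from the compact set $\calX_0=\calX\cap\{V\le1\}$ converge uniformly to $\Gamma$. So $\|\Psi^T\|\le\frac12$ on $\calX_0$ for some $T>0$.

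The quadratic form $\int_0^T|\Psi^t(x)\eta|^2dt$ in the bivector $\eta$ is smooth and positive definite in the basin. On $\calX_0$, its derivative along the transport is $|\Psi^T\eta|^2-|\eta|^2\le-\frac34|\eta|^2$. Approximate the square root of its matrix in $C^1$ on $\calX_0$ by a polynomial matrix $A(x)$, and put
\[
G(x,\eta)=|A(x)\eta|^2+\varepsilon(1+|x|^2)^{\ell}|\eta|^2,\qquad\ell>\deg A .
\]
For a close approximation and a small $\varepsilon>0$, there is $\alpha>0$ with $\dot G\le-4\alpha G$ on $\calX_0$. Comparing degrees gives $|\dot G|\le C_1(1+|x|)^{\nu-1}G$ on $\R^n$. None of these choices depends on $\calY$ or $R$.

\emph{The weight.} Let $W=1+V^N$ and
\[
\mu(x,\delta x)=W(x)\sqrt{G(x,f(x)\wedge\delta x)} .
\]
Where $\mu>0$, we have $\dot\mu/\mu=LW/W+\dot G/(2G)$. We bound this on three parts of $\calY$.
\begin{itemize}
\item Where $V\le\frac12$, we have $|LW|\le N2^{1-N}\max_{\calX_0}|LV|\le\alpha$ once $N$ exceeds a constant. So $\dot\mu/\mu\le-\alpha$.
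\item Where $\frac12\le V\le1$, we have $LW\le0$. So $\dot\mu/\mu\le-2\alpha$.
\item Where $V\ge1$, we have $LW/W\le-\gamma N/2$. So $\dot\mu/\mu\le-\alpha$ if $\gamma N\ge2\alpha+C_1(1+R)^{\nu-1}$.
\end{itemize}
Thus $\dot\mu\le-\alpha\mu$ on $\calY$ for some $N=O(R^{\nu-1})$.

\emph{The cones.} Let $h(x,\delta x)=f^{\top}\delta x/|f|^2$. Its derivative $\dot h$ is linear in $\delta x$. It vanishes at $\delta x=f$, because $h=1$ along that solution of $\delta\Sigma$. Now $\mu(x,\cdot)$ is a seminorm with kernel $\R f(x)$, so compactness gives $|\dot h|\le C_{\calY}\,\mu$ on $\calY$. For $\Lambda>C_{\calY}/\alpha$, define
\[
\calK(x)=\{\delta x:h(x,\delta x)\ge\Lambda\mu(x,\delta x)\}.
\]
This is a solid pointed elliptic cone around $f(x)$. At a nonzero boundary vector, $\mu>0$ and $\dot h-\Lambda\dot\mu\ge(\Lambda\alpha-C_{\calY})\mu>0$. So $\calK$ is contracting. It is described by $f^{\top}\delta x\ge0$ and $(f^{\top}\delta x)^2-\Lambda^2|f|^4\mu^2\ge0$, whose degrees are $O(N)$ whatever the value of $\Lambda$.
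\end{proofof}

\begin{proofof}{Proposition \ref{prop:product}}
The upper bound is Proposition \ref{prop:cycle} with $\nu=2$, $\calX=\R^8\times U$, and $V=|y|^2+|z|^2$. For the lower bound, take a contracting cone field $\calK$ of degree $D$ and restrict it to $B_R\times\Gamma_0$.

\emph{The phase.} Over this set, $\delta\theta=q_1\delta q_2-q_2\delta q_1$ is constant along $\delta\Sigma$, and $\delta x(t)-\delta\theta\,f(x(t))\to0$. Suppose that a nonzero vector of some cone had $\delta\theta=0$. A later cone would contain such a vector in its interior, and hence vectors with both signs of $\delta\theta$. Follow them along the times $2\pi j$, $j\to\infty$. By closedness, one cone on the limit cycle would contain both $f$ and $-f$, which is impossible. So $\delta\theta\ne0$ on all nonzero vectors of $\calK$.

\emph{An exponentially small width.} Let $\zeta^*=(1,0,2e_1)$, so that $g(\zeta^*)=0$ and $|\zeta^*|<3$. The ray $y=0$, $z=r\zeta^*$ is invariant, with $\dot r=-3r$. Along it,
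\[
\dot{\delta u}_2=-3\delta u_2+r\delta u_3,\qquad\dot{\delta u}_3=-3\delta u_3+r\delta u_2 .
\]
Thus $\delta u_2+\delta u_3$ grows at the rate $r-3$, which is at least $|\dot r|/4$ for $r\ge12$.

For $12\le r\le R/3$, let $\mu(r)$ be the maximum of $|\delta u_2+\delta u_3|$ over $q\in\Gamma_0$ and $\delta x\in\calK(0,r\zeta^*,q)$ with $|\delta\theta|=1$. It is finite by compactness and the previous step. It is positive because the cones are solid. Invariance gives
\begin{equation}
\label{eq:width}
\log\mu(r)-\log\mu(r')\ge(r'-r)/4\qquad\text{for }r<r' .
\end{equation}

\emph{The degree.} The graph of $\mu$ is defined by a first-order formula with a fixed number of variables and $O(D)$ polynomials of degree $O(D)$. By quantifier elimination \cite[Chapter 14]{BPR}, it has a quantifier-free description by $(D+2)^{O(1)}$ nonzero polynomials of degree $(D+2)^{O(1)}$. The graph has empty interior, so it lies in the zero set of their product. Write this product as $\sum_jF_j(r)\mu^j$, of degree $\Delta\le(D+2)^{O(1)}$.

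The nonzero $F_j$ have at most $\Delta^2$ complex zeros in total. Divide $[12,R/3]$ into $\Delta^2+1$ equal parts. The interior of one part contains the real part of no zero; let $I$ be its middle third. All zeros are at distance at least $|I|$ from $I$, so each nonzero $|F_j|$ varies on $I$ by a factor of at most $2^\Delta$.

For $r\in I$, the terms $F_j(r)\mu(r)^j$ add up to zero and are not all zero. The two largest in modulus are therefore within a factor $\Delta$ of each other. It follows that $\log\mu(r)$ is within $3\Delta$ of one of at most $\Delta^2$ constants, one for each pair of indices. By \eqref{eq:width}, each constant accounts for a set of $r$ of diameter at most $24\Delta$. Hence
\[
\frac{R/3-12}{3(\Delta^2+1)}=|I|\le24\Delta^3 .
\]
So $R=O(\Delta^5)$, which gives $D\ge R^c$ for large $R$.
\end{proofof}

\end{document}
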